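# Two-Pass Low Rank Approximation of Transformed Matrices with Additive Error 1/n

Claude

*Autonomous unpublished manuscript*

## Abstract

A large $n\times n$ matrix $A$ arrives as a stream of signed updates, and we want a rank-$k$ approximation of $M=f(A)$, where a function such as $\log(|x|+1)$ is applied to every entry. In near-linear space, the algorithms of Liang et al. (2020) and Jiang et al. (2021) leave an additive error term of at least $\|M\|_F^2/\mathrm{polylog}(n)$. How small can this term be made?

We reduce it to $\|M\|_F^2/n$. More generally, two passes and $\tilde O(nk/\epsilon+k^3/(\epsilon^6\delta))$ space suffice for squared error $(1+\epsilon)\|M-[M]_k\|_F^2+\delta\|M\|_F^2$. This holds for the logarithm, for $|x|^\alpha$ with $0<\alpha\le1$, and for every other nondecreasing concave function of $|x|$ that vanishes at zero. With $O(\log 2k)$ passes and constant $\epsilon$, the space drops to $\tilde O(nk+k/\delta)$. We also show that the term $k/\delta$ is necessary, and that one pass requires $\Omega(\min\{nk/\delta,n^2\})$ bits.

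## 1 Introduction

Many learning methods factorize a nonlinear function of a count matrix. Word embeddings, for instance, are obtained from logarithms of co-occurrence counts. The counts accumulate in a stream and may be too numerous to store. Standard sketches for low rank approximation do not apply, because the matrix to be factorized is not linear in the updates.

Liang, Song, Wang, Yang and Yang [LSW+20] gave the first streaming algorithm for $M=\log(|A|+1)$. Jiang, Li, Sun, Wang and Woodruff [JLS+21] improved its error and reduced the number of passes from three to one. Write $\mathrm{OPT}=\|M-[M]_k\|_F^2$ and $\|M\|_{1,2}^2=\sum_j\|M_j\|_1^2\ge\|M\|_F^2$, where $M_j$ is the $j$-th column.

| | Passes | Space | Squared error |
|---|---|---|---|
| [LSW+20] | 3 | $\tilde O(nk^3/\epsilon^2)$ | $10\,\mathrm{OPT}+O\big(\frac{\epsilon^2}{k^3\log^5k}\big)\lVert M\rVert_{1,2}^2$ |
| [JLS+21] | 1 | $n\cdot\mathrm{poly}(k\log n/\delta)$ | $\mathrm{OPT}+\delta\lVert M\rVert_F^2$ |
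| Theorem 5.1 | 2 | $\tilde O(nk/\epsilon+k^3/(\epsilon^6\delta))$ | $(1+\epsilon)\mathrm{OPT}+\delta\lVert M\rVert_F^2$ |
| Theorem 5.2 | $O(\log 2k)$ | $\tilde O(nk/\epsilon+k^2/\epsilon^4+k/\delta)$ | $(1+\epsilon)\mathrm{OPT}+\delta\lVert M\rVert_F^2$ |

The additive term dominates when $M$ is close to rank $k$, which is when low rank approximation is most useful. Both earlier algorithms pay for a smaller additive term with a factor that multiplies $n$. We show that this price can be added to $n$ instead. The paper has three contributions.

- **A product sketch.** One pass lets us estimate $U^\top MZ$ for matrices $U,Z$ revealed after the stream. The error is a small fraction of the part of $M$ that they fail to capture, plus a term inversely proportional to the sketch size.
- **Low rank approximation.** For fixed $k$ and $\epsilon$, two passes and $\tilde O(n)$ space give $\delta=1/n$. In the space used by [LSW+20], our error is $1.01\,\mathrm{OPT}+(\epsilon^2/n)\|M\|_F^2$. The entries of $A$ may have either sign, and those of $M$ may vary widely in size.
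- **Lower bounds.** For fixed $k\ge2$ and $\epsilon$, and for $f$ the logarithm or a power, the value $\delta=1/n$ is optimal in near-linear space up to logarithmic factors. Reaching it in one pass takes $\Omega(n^2)$ bits. Both bounds hold for every multiplicative factor in front of $\mathrm{OPT}$.

**Road Map.** Section 2 discusses earlier work and Section 3 fixes the model. Section 4 presents the sketches, Section 5 applies them to low rank approximation, and Section 6 states the lower bounds. All proofs are in the appendices.

## 2 Related Work

Without a transformation, linear sketches give relative error in one pass [CW09, BWZ16]. They can also simulate adaptive sampling [MRWZ20]. These methods take linear combinations of columns inside the sketch, an operation that does not commute with $f$.

For transformed matrices, the closest results are [LSW+20] and [JLS+21]. Woodruff and Zhong [WZ16] studied the distributed version. They obtained additive error by length-squared sampling, under the monotonicity conditions that we also use, and proved communication lower bounds for relative error. The time complexity of approximating $f(UV)$ for given $U,V$ is a different question, studied in [SSWZ23].

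We borrow several ideas.

- Heavy-tailed rescaling and level sets come from [IW05, AKO11]. Such rescalings were used for subspace embeddings in [WZ13].
- Trading the number of sampled columns against the number of sampled rows resembles the rank tester of [BLWZ19].
- The determinant bound on greedy selection comes from work on online leverage scores [CMP16, BDM+20, WY22, EKM+24].
- Adaptive sampling is due to [DRVW06].
- Correcting an estimate with fresh samples of its residual follows the golfing scheme of [Gro11].

What we add is a way to carry out adaptive sampling, and the regression that follows it, from noisy entries collected in a single oblivious pass.

## 3 Preliminaries

**Notation.** We write $M_J$ for the columns of $M$ indexed by $J$, $M_{i*}$ for its $i$-th row, and $[M]_k$ for its best rank-$k$ approximation. The letter $e$ denotes a position $(i,j)$. The symbol $\circ$ is the entrywise product, and $\|\cdot\|_\infty$ is the largest absolute entry. Let $\Lambda=\lceil\log_2n\rceil$. The notation $\tilde O$ hides powers of $\Lambda$, the letter $C$ is a large enough constant, and $n$ is assumed large.

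**Problem Definition.** The matrix $A\in\mathbb Z^{n\times n}$ starts at zero and receives $\mathrm{poly}(n)$ updates $A_{ij}\gets A_{ij}\pm1$. Let $M=f(A)$.

**Definition 3.1.** An even function $f\ge0$ with $f(0)=0$ is *admissible* if, for $x>0$, $f(x)$ is nondecreasing and $f(x)/x$ is nonincreasing.

Examples are $\log(|x|+1)$, $\min\{|x|,\tau\}$ for $\tau>0$, and $|x|^\alpha$ for $0<\alpha\le1$. Throughout, $f$ is admissible.

**Problem 3.2 (low rank approximation).** Given $k\le n$ and $\epsilon,\delta\in(0,1)$, output $L\in\mathbb R^{n\times k}$ with orthonormal columns such that
$$\|LL^\top M-M\|_F^2\le(1+\epsilon)\,\mathrm{OPT}+\delta\|M\|_F^2 .$$

Space is measured in words and includes the random bits. All counters updated by the stream are $O(\log n)$-bit integers. Between and after passes we use real arithmetic and evaluate $f$ at unit cost.

**Random weights.** A *random level* is a variable $g\in\{0,\dots,4\Lambda\}$ with $\Pr[g\ge l]=2^{-l}$. Its *weight* is $w=2^{g/2}$. Thus
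$$1\le w\le4n^2,\qquad \mathbf E\,w^2\le3\Lambda,\qquad \tfrac1{2s}\le\Pr[w^2\ge s]\le\tfrac1s\quad(1\le s\le n^4).\tag{1}$$
The last upper bound holds for all $s>0$.

To give weights to all $n^2$ positions, draw a uniform $4\Lambda$-bit string for each row and each column. Let $g_{ij}$ be the length of the common prefix of the strings of row $i$ and column $j$. These *prefix weights* are pairwise independent and take $O(n)$ words.

## 4 Sketch for $f$-Matrix Product

We first recover individual entries of $M$, with an accuracy that improves with their weight. We then use these entries to estimate products.

### 4.1 Sketch for Weighted Entries

**Lemma 4.1 (entry sketch of size $S$).** Suppose the weights $w_e\ge0$ take $O(\Lambda)$ distinct values and can be evaluated during the stream. One pass and $\tilde O(S)$ additional space yield a matrix $\tilde M$ with $\tilde O(S)$ nonzero entries such that, with probability at least $1-1/n$,
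$$\|w\circ(\tilde M-M)\|_\infty\le\|w\circ M\|_F/\sqrt S .$$
Updates take $\tilde O(1)$ time and decoding takes $\tilde O(S)$ time.

**Lemma 4.2 (norm estimate).** One pass and $\tilde O(n)$ space yield a number $\Phi$ such that $\|M\|_F\le\Phi\le O(\sqrt\Lambda)\|M\|_F$ with probability at least $0.99$.

If $\Phi=0$, our algorithms treat $M$ as zero. We therefore assume $M\ne0$.

### 4.2 From Entries to Matrix Products

Let $U$ and $Z$ each have at most $r$ orthonormal columns. The map $\mathcal P(X)=UU^\top XZZ^\top$ is an orthogonal projection on matrices, and we want to estimate $\mathcal P(M)$.

The errors in Lemma 4.1 may be biased, so averaging does not remove them. We instead apply an estimator whose bias is a small fraction of its input, and give it the current residual as input. The bias then shrinks together with the residual.

For $\theta>0$, put $\theta_l=2^{-l/2}\theta$. Let $c_l(z)$ be $z$ clipped to $[-\theta_l,\theta_l]$, and let $c_{-1}(z)=z$. Define
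$$\psi_l=c_{l-1}-c_l,\qquad \Psi_g=\sum_{l=0}^{g}2^l\psi_l .$$
Given levels $(g_e)$, we write $\Psi(E)$ for the matrix with entries $\Psi_{g_e}(E_e)$.

> **Algorithm 1: ProductSketch$(S)$**
>
> *During the pass.* Compute $\Phi$. Build $2\Lambda$ entry sketches of size $S$, each with its own independent prefix weights.
>
> *Query$(U,Z,\epsilon)$.*
> 1. Set $\sigma^2=C\Lambda^2\Phi^2/S$, $\gamma=\epsilon/(20\sqrt r)$, $\theta=\sigma/\gamma$ and $Y=0$.
> 2. For each sketch in turn, using its output $\tilde M$ and its levels, set $Y\gets Y+\mathcal P(\Psi(\tilde M-Y))$.
> 3. Return $Y$, represented by $U^\top YZ$.

**Theorem 4.3 (approximate two-sided product).** Let $S\le n^2$ and $\epsilon\in(0,1)$, and let $U,Z$ be independent of the randomness of Algorithm 1. The algorithm uses $\tilde O(nr+S)$ space. With probability at least $0.97$, its query takes $\tilde O(n+S)\,\mathrm{poly}(r)$ time and
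$$\|Y-\mathcal P(M)\|_F^2\le O(\epsilon^2)\,\|M-\mathcal P(M)\|_F^2+\tilde O\Big(\frac{r^3}{\epsilon^2S}\Big)\|M\|_F^2 .$$

## 5 Application to Low Rank Approximation

The first pass must identify $\tilde O(k/\epsilon)$ columns and rows worth reading in the second. Adaptive sampling would choose columns by their squared distance from the span of those already chosen. We cannot estimate all these distances accurately, but we do not need to.

Suppose an additive error of about $\Delta$ is allowed. The columns at squared distance $\mu$ matter only if there are at least $\Delta/\mu$ of them. So we may look for them in a sample of rate $\mu/\Delta$. Sampling lowers the squared error of the entry sketch by the same factor, which is what is needed to detect squared distance $\mu$. We do this for every dyadic $\mu$.

To measure distances, draw independent weights for the rows, place them in a diagonal matrix $D$, and put $B=DM$. Let $\|y\|_{[m]}$ be the Euclidean norm of the $m$ coordinates of $y$ that are largest in absolute value, or of all coordinates if $m\ge n$. This norm is insensitive to small entrywise errors. After rescaling by $D$, it still controls the Euclidean norm (Lemma C.1). Define
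$$\kappa(j,J)=\min_{\|x\|_2\le1}\|B_j-B_Jx\|_{[m]} .$$

> **Algorithm 2: SelectColumns$(k,\epsilon,S)$**
>
> Set $d=60k\Lambda$, $m=\lceil Cd\Lambda\rceil$ and $t=\lceil k\Lambda^2/\epsilon\rceil$.
>
> *During the pass.* Compute $\Phi$. For each integer $a\in[-\Lambda,2\Lambda]$, draw independent sets $T_a,T_a'\subseteq[n]$. Each contains every column independently with probability $q_a=\min\{1,2^a\}$. Build separate entry sketches of size $S$ for $B_{T_a}$ and $B_{T_a'}$.
>
> *After the pass.* Set $\sigma^2=C\Lambda^2\Phi^2/S$ and $\Delta=4md\sigma^2$. For each scale $a$, with $\mu_a=2^a\Delta$:
> 1. Set $J_a=\emptyset$, $R=T_a$ and $R'=T_a'$. Prune.
> 2. Repeat $d$ times, or until $R$ is empty: move a uniformly random element of $R$ to $J_a$, and prune.
> 3. Select $J_a$ and a uniformly random subset of $R'$ of size $\min\{t,|R'|\}$.
>
> *Prune.* Compute $\tilde\kappa(j,J_a)$ by solving the convex program for $\kappa$ on the sketched columns, to within $\sqrt{\mu_a}$. Columns in $R'$ come from the second sketch and all others from the first. Delete $j$ from $R$ if $\tilde\kappa\le3\sqrt{\mu_a}$. Delete $j$ from $R'$ if $\tilde\kappa\le7\sqrt{\mu_a}$.

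> **Algorithm 3: TwoPassLowRank$(k,\epsilon,S)$**
>
> 1. *First pass.* Run independently Algorithm 2 on $M$, Algorithm 2 on $M^\top$, and Algorithm 1.
> 2. *Second pass.* Read the selected columns and rows exactly. Let $U$ and $Z$ be orthonormal bases of their spans.
> 3. Query Algorithm 1 to get $Y$. Return $X=[Y]_k$ in factored form, and $k$ orthonormal vectors $L$ whose span contains the columns of $X$.

**Theorem 5.1 (low rank approximation in two passes).** For every admissible $f$, every $k\le n$ and all $\epsilon,\delta\in(0,1)$, there is a two-pass algorithm using
$$\tilde O\Big(\frac{nk}{\epsilon}+\frac{k^3}{\epsilon^6\delta}\Big)$$
space that outputs $L$ and a factored matrix $X$ of rank at most $k$. With probability at least $0.93$,
$$\|LL^\top M-M\|_F^2\le\|X-M\|_F^2\le(1+\epsilon)\|M-[M]_k\|_F^2+\delta\|M\|_F^2 .$$
Each update takes $\tilde O(1)$ time. All other work takes $\tilde O(n+1/\delta)\cdot\mathrm{poly}(k/\epsilon)$ time.

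Further passes improve the coefficient of $1/\delta$ to $k$.

**Theorem 5.2.** Problem 3.2 can be solved with probability at least $0.9$ in $O(\log 2k)$ passes, polynomial time and $\tilde O(nk/\epsilon+k^2/\epsilon^4+k/\delta)$ space.

## 6 Lower Bounds

Our hard instances have $\mathrm{OPT}=0$. The bounds therefore apply to every multiplicative factor.

**Theorem 6.1.** Suppose $f(3)>f(1)$. There is a constant $c>0$ such that the following holds for $2\le k\le cn$. Consider an algorithm that, whenever $\mathrm{rank}(M)\le k$, outputs with probability at least $0.9$ an orthonormal $L\in\mathbb R^{n\times k}$ with $\|LL^\top M-M\|_F^2\le\delta\|M\|_F^2$.

1. If it makes $p$ passes and $\delta\le c/k$, it uses $\Omega(\min\{k/\delta,n^2\}/p)$ bits.
2. If it makes one pass and $\delta\le c$, it uses $\Omega(\min\{nk/\delta,n^2\})$ bits.

The constants depend only on $f(3)/f(1)$.

Take such $f$ and $k$, constant $\epsilon$, and $k/n^2\le\delta\le1/n$. Then Theorems 5.2 and 6.1 show that Problem 3.2 has space complexity $\tilde\Theta(k/\delta)$ with logarithmically many passes. If $k$ is also constant, two passes attain this bound, while one pass needs $\Omega(n^2)$ bits.

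## 7 Conclusions

For fixed rank and accuracy, a second pass lowers the cost of additive error $\delta\|M\|_F^2$ from at least $\min\{n/\delta,n^2\}$ to $n+1/\delta$, up to logarithmic factors. Two gaps remain. We do not know whether two passes suffice for the optimal term $k/\delta$. Also, our running time is near-linear in $n$, but we have not tried to match its cubic dependence on $k$ in [LSW+20].

## References

- [AKO11] A. Andoni, R. Krauthgamer, K. Onak. Streaming algorithms via precision sampling. FOCS 2011.
- [BDM+20] V. Braverman, P. Drineas, C. Musco, C. Musco, J. Upadhyay, D. Woodruff, S. Zhou. Near optimal linear algebra in the online and sliding window models. FOCS 2020.
- [BLWZ19] M.-F. Balcan, Y. Li, D. Woodruff, H. Zhang. Testing matrix rank, optimally. SODA 2019.
- [BWZ16] C. Boutsidis, D. Woodruff, P. Zhong. Optimal principal component analysis in distributed and streaming models. STOC 2016.
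- [CCF04] M. Charikar, K. Chen, M. Farach-Colton. Finding frequent items in data streams. Theor. Comput. Sci., 2004.
- [CMP16] M. Cohen, C. Musco, J. Pachocki. Online row sampling. APPROX 2016.
- [CW09] K. Clarkson, D. Woodruff. Numerical linear algebra in the streaming model. STOC 2009.
- [CW13] K. Clarkson, D. Woodruff. Low rank approximation and regression in input sparsity time. STOC 2013.
- [DRVW06] A. Deshpande, L. Rademacher, S. Vempala, G. Wang. Matrix approximation and projective clustering via volume sampling. Theory of Computing, 2006.
- [EKM+24] H. Esfandiari, P. Kacham, V. Mirrokni, D. Woodruff, P. Zhong. High-dimensional geometric streaming for nearly low rank data. arXiv:2406.02910.
- [Gro11] D. Gross. Recovering low-rank matrices from few coefficients in any basis. IEEE Trans. Inf. Theory, 2011.
- [IW05] P. Indyk, D. Woodruff. Optimal approximations of the frequency moments of data streams. STOC 2005.
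- [JLS+21] Y. Jiang, Y. Li, Y. Sun, J. Wang, D. Woodruff. Single pass entrywise-transformed low rank approximation. ICML 2021.
- [LNNT16] K. G. Larsen, J. Nelson, H. Nguyen, M. Thorup. Heavy hitters via cluster-preserving clustering. FOCS 2016.
- [LSW+20] Y. Liang, Z. Song, M. Wang, L. Yang, X. Yang. Sketching transformed matrices with applications to natural language processing. AISTATS 2020.
- [MRWZ20] S. Mahabadi, I. Razenshteyn, D. Woodruff, S. Zhou. Non-adaptive adaptive sampling on turnstile streams. STOC 2020.
- [Raz92] A. Razborov. On the distributional complexity of disjointness. Theor. Comput. Sci., 1992.
- [SSWZ23] T. Sarlos, X. Song, D. Woodruff, Q. Zhang. Hardness of low rank approximation of entrywise transformed matrix products. NeurIPS 2023.
- [WY22] D. Woodruff, T. Yasuda. High-dimensional geometric streaming in polynomial space. FOCS 2022.
- [WZ13] D. Woodruff, Q. Zhang. Subspace embeddings and $\ell_p$-regression using exponential random variables. COLT 2013.
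- [WZ16] D. Woodruff, P. Zhong. Distributed low rank approximation of implicit functions of a matrix. ICDE 2016.

## A Preliminaries

### A.1 Heavy Hitters

**Fact A.1 ([CCF04, LNNT16]).** Let $v$ be a vector of dimension at most $n^2$ under signed updates. Let $v_{\rm tail}$ be $v$ without its $S$ coordinates of largest magnitude. A sketch with $\tilde O(S)$ space, $\tilde O(1)$ update time and $\tilde O(S)$ decoding time returns an $O(S)$-sparse vector $\tilde v$. With probability at least $1-n^{-2}$, it satisfies $\|\tilde v-v\|_\infty\le\|v_{\rm tail}\|_2/\sqrt S$.

### A.2 Random Weights

**Lemma A.2.** Let $z$ have at most $n^2$ coordinates, with pairwise independent random weights. For $0<\lambda\le n\|z\|_2^2$, the probability $\pi=\Pr[\|w\circ z\|_\infty^2\ge\lambda]$ satisfies $1/\pi-1\le4\lambda/\|z\|_2^2$.

*Proof.* If some $z_e^2\ge\lambda$, then $\pi=1$. Otherwise let $N$ count the positions with $w_e^2z_e^2\ge\lambda$. Positions with $z_e^2<\lambda n^{-4}$ carry at most half of $\|z\|_2^2$. So (1) gives $x:=\mathbf EN\ge\|z\|_2^2/(4\lambda)$. Pairwise independence gives $\mathbf EN^2\le x+x^2$. Hence $\pi\ge x^2/\mathbf EN^2\ge x/(1+x)$. ∎

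### A.3 Adaptive Sampling

We need the argument of [DRVW06] in a form where columns are sampled independently.

**Lemma A.3.** Let $\rho_j$ be the component of $M_j$ orthogonal to a fixed subspace $W_0$. Sample each $j\in I\subseteq[n]$ independently with probability $\pi_j>0$, where $(1/\pi_j-1)\|\rho_j\|_2^2\le\lambda$. Let $P$ project onto the span of $W_0$ and the sampled columns. Then
$$\mathbf E\|[M]_k-P[M]_k\|_F^2\le k\lambda+\sum_{j\notin I}\|\rho_j\|_2^2 .$$

*Proof.* Write $[M]_k=MVV^\top$, where $V$ has $k$ orthonormal columns. Let $\xi_j$ indicate that $j$ is sampled. The range of $P$ contains $W_0$ and every sampled $\rho_j$, so
$$\|MV-PMV\|_F\le\Big\|\sum_{j\in I}(1-\xi_j/\pi_j)\rho_jV_{j*}+\sum_{j\notin I}\rho_jV_{j*}\Big\|_F .$$
The first sum has mean zero and second moment $\sum_{j\in I}(1/\pi_j-1)\|\rho_j\|_2^2\|V_{j*}\|_2^2\le k\lambda$. The second sum has squared norm at most $\sum_{j\notin I}\|\rho_j\|_2^2$, because $V$ has spectral norm $1$. ∎

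## B Proofs for Sketching $f$-Matrix Product

### B.1 Proof of Lemma 4.1

Since $f(x)/x$ is nonincreasing, $f$ is subadditive on $[0,\infty)$. Together with monotonicity, this gives $|f(x)-f(y)|\le f(x-y)$ for all real $x,y$.

For each positive weight value, apply Fact A.1 to the vector $v$ of entries of $A$ with that weight, and output $f(\tilde v)$. Put $z=\|v_{\rm tail}\|_2/\sqrt S$. Every error is at most $f(z)$, so it suffices to show $f(z)^2\le\|f(v)\|_2^2/S$.

Let $\tau$ be the $S$-th largest magnitude in $v$, padding with zeros if necessary. If $z\le\tau$, then $f(z)^2\le f(\tau)^2\le\|f(v)\|_2^2/S$. Otherwise $\tau>0$ and
$$f(z)^2\le\frac{f(\tau)^2}{\tau^2}z^2=\frac1S\sum_{e\in\rm tail}\frac{f(\tau)^2}{\tau^2}v_e^2\le\frac1S\sum_{e\in\rm tail}f(v_e)^2,$$
where the first step uses $z>\tau$ and the last uses $|v_e|\le\tau$. ∎

### B.2 Proof of Lemma 4.2

Use prefix weights. By Lemma A.2, $\|w\circ M\|_\infty\ge\|M\|_F/40$ except with probability $1/400$. By (1) and Markov's inequality, $\|w\circ M\|_F^2\le1200\Lambda\|M\|_F^2$ except with probability $1/400$. An entry sketch of size $O(\Lambda)$ then has weighted error at most $\|M\|_F/80$. Take $\Phi=80\|w\circ\tilde M\|_\infty$. ∎

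### B.3 Proof of Theorem 4.3

Condition on a correct $\Phi$. By Lemma 4.1, (1) and Markov's inequality, with probability at least $0.995$ all $2\Lambda$ sketches satisfy
$$|\tilde M_e-M_e|\le\sigma/w_e=\gamma\theta_{g_e}\quad\text{for all }e.\tag{2}$$
For the analysis, replace any output that violates (2) by $M$. Then (2) always holds, without any conditioning on the levels.

**One entry.** The function $\psi_l$ is $1$-Lipschitz and vanishes on $[-\theta_l,\theta_l]$. For $l\ge1$ it is bounded by $\theta_l$. So for a random level $g$ with weight $w$,
$$\mathbf E\Psi_g(z)=z-c_{4\Lambda}(z),\qquad|\Psi_g(z)-\psi_0(z)|\le4\theta w .$$
In particular, $\Psi_g(z)$ has variance $O(\Lambda\theta^2)$. If $|\tilde z-z|\le\gamma\theta_g$, then, since $\gamma\le1/2$,
$$|\Psi_g(\tilde z)-\Psi_g(z)|\le b(g,z):=\gamma\sum_{l\le g}2^l\theta_l\,\mathbf 1[\theta_l\le2|z|].$$
Summing geometric series gives $\mathbf Eb\le7\gamma|z|$ and $b\le4\theta w$.

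**One iteration.** Condition on the current $Y$, put $E=M-Y$, and let $Y'$ be the next iterate. Since $\mathcal P(Y)=Y$,
$$Y'-\mathcal P(M)=\mathcal P\big(\Psi(\tilde M-Y)-\Psi(E)\big)+\mathcal P\big(\Psi(E)-\mathbf E\Psi(E)\big)-\mathcal P\big(c_{4\Lambda}(E)\big).$$
View $\mathcal P$ as an $n^2\times n^2$ projection matrix. Its trace and its squared Frobenius norm are at most $r^2$. The variables $b_e=b(g_e,E_e)$ are pairwise independent. So the expected squared norm of the first term is at most
$$\begin{aligned}\sum_{e,e'}|\mathcal P_{ee'}|\,\mathbf E[b_eb_{e'}]&\le49\gamma^2\sum_{e,e'}|\mathcal P_{ee'}||E_e||E_{e'}|+O(r^2\Lambda\theta^2)\\&\le49\gamma^2r\|E\|_F^2+O(r^2\Lambda\theta^2),\end{aligned}$$
where the first step separates the diagonal and the second is Cauchy–Schwarz.

The second term contributes $\sum_e\mathcal P_{ee}\mathrm{Var}\,\Psi_{g_e}(E_e)=O(r^2\Lambda\theta^2)$. The third contributes at most $\theta^2$. Since $3\cdot49\gamma^2r\le\epsilon^2/2$, the Pythagorean theorem gives
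$$\mathbf E\|Y'-\mathcal P(M)\|_F^2\le\frac{\epsilon^2}2\Big(\|Y-\mathcal P(M)\|_F^2+\|M-\mathcal P(M)\|_F^2\Big)+O(r^2\Lambda\theta^2).\tag{3}$$
After $2\Lambda$ iterations, the expected squared error is at most
$$\epsilon^2\|M-\mathcal P(M)\|_F^2+\|M\|_F^2/n^2+O(r^2\Lambda\theta^2).$$
We have $\theta^2=\tilde O(r/(\epsilon^2S))\|M\|_F^2$ and $S\le n^2$. Markov's inequality gives the claimed error except with probability $0.005$.

**Time and space.** Outside the support of $\tilde M$, an entry of $\Psi(\tilde M-Y)$ is nonzero only if $2^{g_{ij}}Y_{ij}^2>\theta^2$. Also $|Y_{ij}|\le\|Y_{i*}\|_2\|Z_{j*}\|_2$.

For each $l$, group the rows and columns by the first $l$ bits of their strings. Sort the columns of each group by $\|Z_{j*}\|_2$. We can then list the pairs within a group that satisfy $2^l\|Y_{i*}\|_2^2\|Z_{j*}\|_2^2>\theta^2$, and process a pair when $l=g_{ij}$.

A pair shares a group with probability $2^{-l}$, so the list for each $l$ has expected length at most $r\|Y\|_F^2/\theta^2$. By (3), $\mathbf E\|Y\|_F^2/\theta^2=\tilde O(S+r^2)$. Each pair costs $O(r^2)$ time and need not be stored. Markov's inequality gives the time bound except with probability $0.005$. ∎

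## C Application in Low Rank Approximation

Sections C.1 to C.3 analyze Algorithm 2 for $S\le n^2$. Condition on a correct $\Phi$. Then
$$\Delta=\tilde O(k^2/S)\|M\|_F^2,\qquad\mu_{-\Lambda}\ge\frac{\|M\|_F^2}{2n^3},\qquad\mu_{2\Lambda}\ge\|M\|_F^2.\tag{4}$$

### C.1 Estimating Distances

**Lemma C.1.** With probability at least $1-1/n$, every $x$ with at most $d+1$ nonzero entries and $\|x\|_2\le2$ satisfies
$$\|Mx\|_2\le12\|Bx\|_{[m]}+\|M\|_F/n^2 .$$

*Proof.* Fix a unit vector $z\in\mathbb R^n$ and put $\tau=1/(64m)$. At most $64m$ coordinates have $z_i^2\ge\tau$. If they carry at least half of the squared norm, then $\|Dz\|_{[m]}^2\ge1/128$, because all weights are at least $1$.

Otherwise the coordinates with $\tau n^{-4}\le z_i^2<\tau$ carry at least a quarter. By (1), the expected number of them with $(Dz)_i^2\ge\tau$ is at least $8m$. By the Chernoff bound there are at least $m$ of them, except with probability $e^{-m}$. In that case $\|Dz\|_{[m]}^2\ge1/64$.

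So a fixed $x$ satisfies $\|Mx\|_2\le12\|Bx\|_{[m]}$ except with probability $e^{-m}$. Take a union bound over the $e^{O(d\Lambda)}$ vectors in $[-2,2]^n$ that have at most $d+1$ nonzero entries, all multiples of $n^{-6}$. Rounding a general $x$ to such a vector costs at most $(1+48n^2)n^{-5.5}\|M\|_F\le\|M\|_F/n^2$. ∎

On this event, (4) shows that for every scale $a$ and every $J$ with $|J|\le d$,
$$\kappa(j,J)\le9\sqrt{\mu_a}\ \Longrightarrow\ \mathrm{dist}(M_j,\mathrm{span}\,M_J)^2\le C_1\mu_a,\qquad C_1=109^2.\tag{5}$$

Next, $\mathbf E\|B_{T_a}\|_F^2\le3\Lambda q_a\|M\|_F^2$, and the same holds for $T_a'$. By Lemma 4.1 and Markov's inequality, with probability at least $0.999$ every sketched entry of $B$ at every scale $a$ has error at most $\sqrt{q_a}\,\sigma$. Such errors change the objective defining $\kappa$ by at most
$$\sqrt m\,(1+\sqrt d)\sqrt{q_a}\,\sigma\le\sqrt{q_a\Delta}\le\sqrt{\mu_a}.$$
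Adding the error of the solver, all computed values satisfy
$$|\tilde\kappa-\kappa|\le2\sqrt{\mu_a}.\tag{6}$$

### C.2 Greedy Selection

Let $F_a(J)=\{j\in[n]:\kappa(j,J)>5\sqrt{\mu_a}\}$. The value $\kappa(j,J)$ can only decrease as $J$ grows. Hence (6) implies that, after each pruning step,
$$F_a(J_a)\cap T_a\subseteq R,\qquad R'\subseteq F_a(J_a)\cap T_a'.\tag{7}$$
Given $D$ and $\Phi$, there are at most $(n+1)^d$ sets $F=F_a(J)$ with $|J|\le d$ at each scale. By Chernoff and union bounds, with probability at least $1-1/n$ all of them satisfy
$$q_a|F|\le2|F\cap T_a|+O(d\Lambda),\qquad|F\cap T_a'|\le2q_a|F|+O(d\Lambda).\tag{8}$$
Write $F_a$ for $F_a(J_a)$ with the final set $J_a$.

**Lemma C.2 (few far columns).** With probability at least $0.997$, every scale satisfies $\mu_a|F_a|=O(\Lambda^2\,\mathrm{OPT}+d\Lambda\Delta)$.

*Proof.* Fix $a$ and write $\mu=\mu_a$. Call column $j$ *quiet* if $\|D(M-[M]_k)_j\|_2^2\le\mu/4$. Let $\nu_a$ be the number of columns in $T_a$ that are not quiet. By (1), $\mathbf E\nu_a\le12\Lambda q_a\mathrm{OPT}/\mu$. So with probability at least $0.999$, all scales satisfy $\nu_a=O(\Lambda^2q_a\mathrm{OPT}/\mu_a)$.

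We first bound the number of quiet columns that can be moved to $J_a$. When $j$ is moved, (6) gives $\kappa(j,Q)>\sqrt\mu$, where $Q$ is the set of quiet columns moved before it. Therefore
$$\mu\,B_j^\top(B_QB_Q^\top+\mu I)^{-1}B_j=\min_x\big(\|B_j-B_Qx\|_2^2+\mu\|x\|_2^2\big)>\mu .$$
So each quiet column at least doubles $\det(I+B_QB_Q^\top/\mu)$.

On the other hand, $B_Q$ is within squared distance $|Q|\mu/4$ of a matrix of rank at most $k$. By (1) and (4), $\|B\|_F^2/\mu\le32n^7$. Treating the top $k$ singular values separately from the others gives
$$|Q|\ln2\le\ln\det(I+B_QB_Q^\top/\mu)\le k\ln(1+32n^7)+|Q|/4 .$$
Thus $|Q|\le15k\Lambda=d/4$.

While $|R|>2\nu_a$, each moved column is quiet with conditional probability at least $1/2$. If the final set has $|R|>2\nu_a$, then $d$ such moves produced at most $d/4$ quiet columns. By Azuma's inequality, this has probability at most $e^{-d/8}$.

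Otherwise (7) gives $|F_a\cap T_a|\le2\nu_a$. If $q_a=1$, this is the claim. If $q_a<1$, the claim follows from (8) and $\mu_a/q_a=\Delta$. ∎

### C.3 Adaptive Sampling

**Lemma C.3.** Algorithm 2 uses $\tilde O(nk+S)$ space and selects $\tilde O(k/\epsilon)$ columns. With probability at least $0.98$, it takes $\tilde O(n+S)\,\mathrm{poly}(k)$ time, and the projection $P$ onto the selected columns satisfies
$$\|[M]_k-P[M]_k\|_F^2\le O(\epsilon)\,\mathrm{OPT}+\tilde O(k^3/S)\|M\|_F^2 .$$

*Proof of guarantee.* Generate $T_a'$ as $\{j:u_{aj}\le q_a\}$, with independent uniform variables $u_{aj}\in[0,1]$. Let Step 3 choose the elements of $R'$ with the smallest $u_{aj}$. This does not change the distribution of the algorithm. The sets $J_a$ and $F_a$ are independent of the $u_{aj}$, and we condition on the randomness that determines them.

Let $\rho_j$ be the component of $M_j$ orthogonal to all columns in $\bigcup_aJ_a$. Let $I=\{j:\|\rho_j\|_2^2>C_1\mu_{-\Lambda}\}$. Then $\sum_{j\notin I}\|\rho_j\|_2^2\le C_1\Delta$.

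For $j\in I$, let $a=a(j)$ be the largest scale with $\|\rho_j\|_2^2>C_1\mu_a$. By (4), $a<2\Lambda$, so $\|\rho_j\|_2^2\le2C_1\mu_a$. By (5), $\kappa(j,J_a)>9\sqrt{\mu_a}$. Hence $j\in F_a$, and under (6) the column $j$ is never deleted from $R'$.

Put $\pi_a=\min\{q_a,t/(2|F_a|)\}$. Define the *ideal sample* to be $\{j\in I:u_{a(j),j}\le\pi_{a(j)}\}$. At each scale, at most $t$ elements of $F_a$ have $u_{aj}\le\pi_a$, except with probability $e^{-t/6}$. Since $R'\subseteq F_a$, the algorithm then selects the whole ideal sample.

The ideal sample includes its columns independently. For $a=a(j)$,
$$\Big(\frac1{\pi_a}-1\Big)\|\rho_j\|_2^2\le2C_1\Big(\mu_a\Big(\frac1{q_a}-1\Big)+\frac{2\mu_a|F_a|}t\Big)=O\Big(\Delta+\frac{\epsilon\,\mathrm{OPT}}k\Big),$$
where the last step uses $\mu_a(1/q_a-1)\le\Delta$, Lemma C.2 and $t\ge k\Lambda^2/\epsilon$. By Lemma A.3 and Markov's inequality, the ideal sample has error $O(\epsilon\,\mathrm{OPT}+k\Delta)$ except with probability $0.001$. Now apply (4).

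*Proof of time.* Each value $\tilde\kappa(j,J_a)$ requires minimizing a convex function over a ball of dimension at most $d$. The accuracy needed is a $1/\mathrm{poly}(n)$ fraction of the Lipschitz constant. The ellipsoid method does this in time
$$\mathrm{poly}(d)\big(1+\mathrm{nnz}(\tilde B_j)+\mathrm{nnz}(\tilde B_{J_a})\big),$$
where $\tilde B$ denotes sketched columns and $\mathrm{nnz}$ counts nonzero entries. Each column is tested $O(d)$ times per scale, so the first two terms sum to $\tilde O(n+S)\,\mathrm{poly}(k)$.

For the third term, suppose $j_s$ is drawn from the set $R_s$. By (7) and (8), each later pruning step tests $O(|R_s|+d\Lambda)$ columns. Since $j_s$ is uniform in $R_s$, we have $\mathbf E[|R_s|\,\mathrm{nnz}(\tilde B_{j_s})]=\tilde O(S)$. Summing and applying Markov's inequality gives the time bound except with probability $0.001$.

All failure probabilities, including that of $\Phi$, total less than $0.02$. ∎

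### C.4 Computing Approximation Solutions

**Lemma C.4.** Let $P,Q$ be orthogonal projections and let $K=[M]_k$. Suppose $\|K-PK\|_F^2\le\eta$ and $\|K-KQ\|_F^2\le\eta$. Then $\|M-PMQ\|_F^2\le\mathrm{OPT}+4\eta$. Moreover, if $Y=PYQ$, $\|Y-PMQ\|_F^2\le\zeta$ and $0<\epsilon\le1$, then
$$\|M-[Y]_k\|_F^2\le(1+\epsilon)(\mathrm{OPT}+4\eta)+8\zeta/\epsilon .$$

*Proof.* Put $P'=I-P$, $Q'=I-Q$ and $N=M-K$. We have
$$K-PKQ=P'K+PKQ'=P'K+KQ'-P'KQ'.$$
The first decomposition is orthogonal, so $\|K-PKQ\|_F^2\le2\eta$. In the second, $N$ is orthogonal to $P'K$ and to $KQ'$, because $KN^\top=0$ and $N^\top K=0$.

If $N\ne0$, then $P'KQ'=(P'K)K^\dagger(KQ')$ has nuclear norm at most $\eta/\sigma_k(M)$. The spectral norm of $N$ is $\sigma_{k+1}(M)$, so $|\langle N,P'KQ'\rangle|\le\eta$. Hence $\|M-PKQ\|_F^2\le\mathrm{OPT}+4\eta$. The first claim follows, because $PMQ$ is the matrix of the form $PXQ$ closest to $M$.

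Since $PKQ$ has rank at most $k$,
$$\|PMQ-[Y]_k\|_F\le\sqrt\zeta+\|Y-PKQ\|_F\le2\sqrt\zeta+\|PMQ-PKQ\|_F .$$
The square of the right side is at most $(1+\epsilon)\|PMQ-PKQ\|_F^2+8\zeta/\epsilon$. Add $\|M-PMQ\|_F^2$ to both squared sides and apply the Pythagorean theorem, noting that $[Y]_k=P[Y]_kQ$. ∎

### C.5 Main Result

*Proof of Theorem 5.1.* Take $S=\lceil\Lambda^Ck^3/(\epsilon^6\delta)\rceil$. If $S>n^2$, store $A$ and apply the relative-error algorithm of [CW13] to $M$, which takes $\tilde O(n^2+n\,\mathrm{poly}(k/\epsilon))$ time. Otherwise run Algorithm 3, aborting if it exceeds its time bound.

With probability at least $0.93$, Lemma C.3 holds for both $M$ and $M^\top$, and Theorem 4.3 holds with $r=\tilde O(k/\epsilon)$. Lemma C.4 then applies to $P=UU^\top$ and $Q=ZZ^\top$ with
$$\eta=O(\epsilon)\,\mathrm{OPT}+\tilde O\Big(\frac{k^3}S\Big)\|M\|_F^2,\qquad\zeta=O(\epsilon^2)(\mathrm{OPT}+4\eta)+\tilde O\Big(\frac{k^3}{\epsilon^5S}\Big)\|M\|_F^2 .$$
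It gives
$$\|M-X\|_F^2\le(1+O(\epsilon))\,\mathrm{OPT}+\tilde O\Big(\frac{k^3}{\epsilon^6S}\Big)\|M\|_F^2 .$$
The last term is at most $\delta\|M\|_F^2$, and we rescale $\epsilon$ by a constant. Projecting $M$ onto the span of $L$ does at least as well as $X$.

The sketches take $\tilde O(n+S)$ space, and the second pass takes $O(nr)$. The time bound follows from Lemma C.3 and Theorem 4.3, since the bases and the final SVD cost $O(nr^2)$. ∎

### C.6 Proof of Theorem 5.2

Assume $\epsilon\le1/4$. Apply Theorem 5.1 with parameters $1/2$ and $k^2\delta$, or take $X=0$ if $k^2\delta\ge1$. In space $\tilde O(nk+k/\delta)$, this gives $X$ of rank at most $k$ with
$$\|M-X\|_F^2\le2\,\mathrm{OPT}+k^2\delta\|M\|_F^2 .$$
We improve $X$ in rounds of three passes. Write $E=M-X$. In each round, every use of Markov's inequality is given failure probability $1/(2000\Lambda)$. After fixing these constants, choose $C$ large and set
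$$t=\lceil Ck\Lambda^2/\epsilon\rceil,\qquad S=\lceil Ck\Lambda^3/\delta\rceil,\qquad\gamma=\epsilon^2/(C\Lambda).$$

**First pass.** Draw weights using an independent, pairwise independent hash function for each column. Build an entry sketch of size $S$. Its weighted error is at most a fixed $\sigma$ with $\sigma^2=O(\Lambda^2/S)\|M\|_F^2$. Select the $t$ columns with the largest values of $\max_iw_{ij}|\tilde M_{ij}-X_{ij}|$.

These values are within $\sigma$ of $s_j=\max_iw_{ij}|E_{ij}|$. Put $\lambda=\max\{16\sigma^2,\,8000\Lambda\|E\|_F^2/t\}$. By (1) and Markov's inequality, at most $t$ columns have $s_j^2\ge\lambda/4$. Therefore every column with $s_j^2\ge\lambda$ is selected.

The events $s_j^2\ge\lambda$ are independent. By Lemma A.2, their probabilities satisfy $(1/\pi_j-1)\|E_j\|_2^2\le4\lambda$ whenever $\|E_j\|_2^2\ge\lambda/n$. Lemma A.3, with $W_0$ the column space of $X$, bounds the expected error of this sample by $5k\lambda$. Select rows in the same way.

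**Second pass.** Read the selected columns and rows. Let $P$ project onto the span of the selected columns and the columns of $X$, and define $Q$ likewise for rows. By Markov's inequality, Lemma C.4 applies with
$$\eta=O(\Lambda k\lambda)\le(\epsilon\|E\|_F^2+\delta\|M\|_F^2)/20 .$$

**Third pass.** Let $\mathcal P(G)=PGQ$. Read each position $e$ independently with probability $p_e=\min\{1,\mathcal P_{ee}/\gamma\}$. The expected number of positions is at most $(t+k)^2/\gamma=\tilde O(k^2/\epsilon^4)$, and we abort if Markov's bound on this number fails.

Let $\hat E$ equal $E_e/p_e$ at the positions read and zero elsewhere. Put $Y=X+\mathcal P(\hat E)$. Then $\mathbf EY=PMQ$ and
$$\mathbf E\|Y-PMQ\|_F^2=\sum_{e:\,p_e>0}(1/p_e-1)\mathcal P_{ee}E_e^2\le\gamma\|E\|_F^2 .$$
So we may take $\zeta=\epsilon^2\|E\|_F^2/16$. Lemma C.4 gives
$$\|M-[Y]_k\|_F^2\le(1+\epsilon)\,\mathrm{OPT}+\epsilon\|M-X\|_F^2+\tfrac\delta4\|M\|_F^2 .$$

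Replace $X$ by $[Y]_k$. After $1+\lceil\log_2k\rceil$ rounds, the error is at most $(1+O(\epsilon))\mathrm{OPT}+(\frac13+\frac14)\delta\|M\|_F^2$. The rounds fail with total probability at most $0.02$. Rescale $\epsilon$ and obtain $L$ from $X$ as before. ∎

## D Proofs of the Lower Bounds

Scale $f$ so that $f(3)-f(1)=1$, and put $\chi=f(3)^2$. For bits $x$ and $y$,
$$f\big((2x-1)+2y\big)=f(1)+xy.\tag{9}$$
In both reductions, Alice streams the terms $2x-1$ and Bob then streams the terms $2y$. The stream has length $O(n^2)$, and unused rows and columns are zero.

### D.1 Any Number of Passes

Let $b=\min\{n,\lfloor\sqrt{(k-1)/(200\chi\delta)}\rfloor\}$ and $h=\lfloor n/b\rfloor$. Choosing $c$ small makes $b/k$ larger than any given constant.

Take an instance of set disjointness on $b^2-(k-2)$ elements, with the promise that the sets share at most one element. Solving it with probability $2/3$ requires $\Omega(b^2)$ bits of communication [Raz92]. The players add $k-2$ dummy elements to both sets. They then apply a public random bijection onto $[b]\times[b]$. Let $H\in\{0,1\}^{b\times b}$ indicate the common elements.

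Each cell becomes an $h\times h$ block of $A$ through (9). Let the columns of $G\in\mathbb R^{n\times b}$ be the normalized indicator vectors of the $b$ groups of rows. Then
$$M=h\,G\big(f(1)\mathbf 1\mathbf 1^\top+H\big)G^\top .$$
Since $H$ has at most $k-1$ ones, $\mathrm{rank}(M)\le k$. Also $\|M\|_F^2\le\chi b^2h^2$.

Simulating an $s$-bit algorithm costs at most $2ps$ bits and leaves Bob with $L$. Let $\Pi$ project onto the span of $L$ and $G\mathbf 1$. Call a row $a\in[b]$ *marked* if $\|\Pi G_a\|_2^2\ge1/2$. At most $2(k+1)$ rows are marked. Bob sends their indices and his bits in these rows, using $O(kb)$ bits. Alice reports an intersection if she finds a common element there that is not a dummy. She never errs on disjoint sets.

Suppose the sets intersect. If the algorithm succeeds, then
$$\|(I-\Pi)GH\|_F^2\le\chi\delta b^2\le(k-1)/200 .$$
A one of $H$ that is alone in its column and lies in an unmarked row contributes more than $1/2$ to the left side. So there are at most $(k-1)/100$ such ones.

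Given the permuted inputs and the algorithm's coins, the true intersection is uniform among the $k-1$ ones. Over the random bijection, it shares a column with a dummy with probability at most $k/b$. Alice therefore errs with probability at most $0.1+0.01+k/b<1/3$. It follows that $2ps+O(kb)=\Omega(b^2)$, and so $s=\Omega(b^2/p)$. ∎

### D.2 One Pass

Let $b=\min\{n,\lfloor(k-1)/(4000\chi\delta)\rfloor\}$ and $h=\lfloor n/b\rfloor$. For small $c$, we have $b\ge k$. Alice holds a uniform $X\in\{0,1\}^{n\times b}$. Bob holds an independent uniform set $J\subseteq[b]$ of size $k-1$.

Using (9), they create $h$ copies of the column $f(1)\mathbf 1+X_a$ for each $a\in J$, and $h$ copies of $f(1)\mathbf 1$ for each $a\notin J$. Thus $\mathrm{rank}(M)\le k$ and $\|M\|_F^2\le\chi nbh$. Let $\Sigma$ consist of the algorithm's coins and its $s$-bit state after Alice's updates.

From $\Sigma$ and $J$, Bob computes $W=\mathrm{span}(L,\mathbf 1)$. If the algorithm succeeds, then
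$$\sum_{a\in J}\mathrm{dist}(X_a,W)^2\le\chi\delta nb\le(k-1)n/4000 .$$
So for uniform $a\in J$, with probability at least $0.8$ the vector $X_a$ belongs to
$$\mathcal L=\{x\in\{0,1\}^n:\mathrm{dist}(x,W)\le\sqrt n/20\}.$$

The ball of radius $\sqrt n$ in $W$ has a $(\sqrt n/20)$-net of size at most $41^{k+1}\le2^{n/4}$. Each $x\in\mathcal L$ is within $\sqrt n/10$ of a net point. It therefore differs from the binary rounding of that point in at most $n/25$ coordinates. A Hamming ball of this radius has at most $2^{n/4}$ points, so $|\mathcal L|\le2^{n/2}$.

Writing $\mathsf H$ for entropy, we obtain
$$1+0.6n\ge\mathsf H(X_a\mid\Sigma,J,a)=\frac1b\sum_{a'=1}^b\mathsf H(X_{a'}\mid\Sigma)\ge\frac{\mathsf H(X\mid\Sigma)}b\ge n-\frac sb,$$
where the first step conditions on whether $X_a\in\mathcal L$, and the second uses that $(J,a)$ is independent of $(X,\Sigma)$. The third step is subadditivity, and the last uses that the state has $s$ bits. Hence $s=\Omega(nb)=\Omega(\min\{nk/\delta,n^2\})$. ∎
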